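# Improper Strategyproof Classification and the Sample Cost of Avoiding Dictators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof (SP) classification, $n$ self-interested agents label examples, and a mechanism must choose a classifier of small average error without rewarding false labels. Earlier work requires the classifier to belong to the given concept class, so that it generalizes. Random dictators then achieve an approximation ratio of $3-\frac2n$ if all agents share the same inputs. Without shared inputs, the known results are mostly negative.

We drop both restrictions, and ask only for generalization. For every class of finite VC dimension and arbitrary non-shared inputs, we give an SP mechanism that achieves ratio $3-\frac2n$ and generalizes from polynomially many examples. We then show that dictators are not necessary: a voting mechanism achieves ratio $2$ with finitely many examples. Our main negative result is that any learner that beats $3-\frac2n$ needs exponentially many examples, already for halfspaces. This holds even if it may output any classifier and is only approximately truthful. Thus $3-\frac2n$ is the exact threshold for truthful learning from polynomial samples, and (for even $n$) $2$ is the exact threshold for finite samples.

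**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms, Economics

**Keywords:** Mechanism design, Improper learning, Sample complexity

## 1. INTRODUCTION

When the people who label a training set must also live with the resulting classifier, they have a reason to lie. Strategyproof classification asks how much accuracy must be given up to remove this incentive without payments. Accuracy is measured by the ratio between the error of the mechanism and the error of the best member of a concept class $\mathcal C$.

In the existing theory $\mathcal C$ plays two roles. It is the benchmark, and it is also the set of permitted outputs; that is, mechanisms are *proper*. The impossibility results depend on the second role, since they treat the concepts as candidates in an election. We keep the benchmark, allow any output, and determine what truthfulness costs when the only other requirement is to learn from a sample.

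### 1.1 Motivation

Meir, Almagor, Michaely and Rosenschein [14] motivate properness by generalization. A separate vote on each data point is truthful and optimal, but says nothing about new points. However, there is much room between these extremes, and ensemble methods generalize without being proper. A lower bound for proper mechanisms therefore does not tell us whether truthful *learning* requires dictators.

*An example.* Several hospitals train a common diagnostic rule. Their patient populations differ, and so do their opinions on borderline cases. They want a rule that competes with the best linear classifier, but need not use a linear one. A natural proposal is to fit one classifier per hospital and take a majority vote. This is manipulable: a hospital should submit the classifier that is best on the cases where it is pivotal, rather than on all of its cases. Can they be combined truthfully, and how much data does this take?

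### 1.2 Related Work

*Strategyproof classification.* Following the work of Dekel, Fischer and Procaccia on regression [6], Meir, Procaccia and Rosenschein obtained a tight ratio of $2$ for two constant concepts [15]. For arbitrary classes with shared inputs, they obtained $3-\frac2n$ for equally weighted agents [16]. Meir et al. [14] extended this guarantee to all weights, and gave a matching lower bound for proper mechanisms.¹ Without shared inputs, no constant ratio is possible for deterministic proper mechanisms, and there are similar bounds for randomized ones under further assumptions [17]. See [18] for a unified account, and [2] for mechanisms with advice. We are not aware of an earlier constant ratio for general classes without shared inputs, or of a lower bound above $2$ for improper learners.

*Social choice.* The random dictatorship theorems of Gibbard [9] and Hylland [12] concern exactly truthful rules over a fixed set of candidates. Closest to our lower bound technique is the work of Chen and Wang [5]. For exactly truthful rules on strictly convex bodies, they show that the curvature of one agent's menu is preserved when the other agent's report is shifted in her direction. Lemma 4 is a one-sided relative of their identity, which tolerates approximate truthfulness and has no dependence on the dimension.

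*Other related work.* Combining classifiers according to the local density of each source is familiar from domain adaptation [13]. We estimate these densities by the boosting argument behind multicalibration [11, 7], which was applied to importance weights in [10]. Our last mechanism uses the fact that accuracy can jump at only a few levels of a hierarchy of classes, as in [3, 8]. A gap between a proper ratio of $3$ and an improper ratio of $2$ also occurs, without incentives, in density estimation [4].

¹ We do not use that lower bound. The proof of Lemma 8 in [14] reverses an inequality when it multiplies nonpositive differences, and an agent who chooses from a strictly convex menu is a counterexample to the lemma. Hylland's theorem is the appropriate substitute there.

### 1.3 Our Contribution

Let $d$ be the VC dimension of $\mathcal C$. Let $\epsilon$ bound both the additive error of a learner and the gain from lying to it. For a fixed number of equally weighted agents we prove the following.

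| Ratio $L$ | Examples per agent |
|---|---|
| $L\ge 3-\frac2n$ | $\tilde O(nd/\epsilon^5)$ suffice |
| $2\le L<3-\frac2n$ | $\tilde O(d)\cdot(n/\epsilon)^{O(1/\epsilon)}$ suffice; halfspaces in $\mathbb R^k$ require $2^{\Omega(\min\{k,\ \epsilon^{-1/8}\})}$ |
| $L<2$, $n$ even | no finite number suffices for small $\epsilon$ |

The upper bounds hold for all weights and need no shared inputs. The lower bounds hold even with shared inputs, where they identify the exact polynomial threshold for every weight vector.

In the middle regime we also bound the sample size of every individual class, from both sides, by its *dual shatter function*. For halfspaces in a fixed dimension $k\ge2$, the answer is $\epsilon^{-\Theta(k)}$. Beating random dictators thus incurs the curse of dimensionality.

## 2. MODEL AND NOTATIONS

### 2.1 Classification

We write $\Delta(A)$ for the distributions over $A$, and $[\![E]\!]$ for the indicator of $E$. Throughout, $0<\epsilon\le\frac12$, the notation $\tilde O$ hides logarithmic factors, and we make the usual measurability assumptions.

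*Classifiers.* The class $\mathcal C$ consists of functions $c:\mathcal X\to\{-1,1\}$ and has VC dimension $1\le d<\infty$. Any $r$ concepts divide $\mathcal X$ into *cells*, on each of which all of them are constant. The dual shatter function $\pi^*(r)$ is the largest possible number of cells. For each fixed class it is bounded by a polynomial [1]. For halfspaces in $\mathbb R^k$ it equals $\sum_{j\le k}\binom rj$.

The agents $I=\{1,\dots,n\}$, $n\ge2$, have positive weights $w_i$ that sum to $1$. Agent $i$ holds a nonempty list $S_i$ of labeled points, possibly with repetitions. Points are public and labels are private. Inputs are *shared* if all agents hold the same list of points. The private and global risks are

$$R_i(h)=\mathbb E_{(x,y)\sim S_i}\,\frac{1-yh(x)}2,\qquad R_I(h)=\sum_i w_iR_i(h).$$

These formulas also apply to $h:\mathcal X\to[-1,1]$. To *output* such an $h$ means to draw $\theta$ uniformly from $[-1,1)$ and return the *thresholding* of $h$, which is positive exactly where $h>\theta$. This preserves expected risks.

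*Mechanisms.* A mechanism maps datasets to lotteries over classifiers. It is *$\epsilon$-SP* if no agent can ever reduce her expected risk by more than $\epsilon$ by changing her labels, and *SP* if she cannot reduce it at all. It is an *$(L,\epsilon)$-approximation* if $\mathbb E R_I(h)\le L\min_{c\in\mathcal C}R_I(c)+\epsilon$ on every dataset.

For $p\in\Delta(I)$ with positive entries, let

$$\alpha_p=\Big(\sum_i\frac{p_i}{2(1-p_i)}\Big)^{-1},\qquad \rho_i(p)=\frac{\alpha_p\,p_i}{2(1-p_i)}.$$

**THEOREM 1 (MEIR ET AL. [14]).** *We have $\alpha_p\le2-\frac2n$, with equality for uniform $p$. With shared inputs, the convex-weight random dictator (CRD), which returns agent $i$'s best concept with probability $\rho_i(w)$, is an SP $(1+\alpha_w,0)$-approximation.*

### 2.2 Learning

In the learning setting, agent $i$ has an input distribution $\mathcal D_i$ and a *type* $g_i:\mathcal X\to[-1,1]$. Each time she labels $x$, her true label is drawn independently with mean $g_i(x)$. As in [14], a point may thus carry a fraction of each label. Her risk is $R_i(h)=\frac12(1-\mathbb E_{\mathcal D_i}[g_ih])$.

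A learner draws $m$ points from each $\mathcal D_i$, asks agent $i$ to label them, and returns any classifier. It is an *$(L,\epsilon)$-learner* if, for all distributions and types:

- under truthful reports, $\mathbb ER_I(h)\le L\inf_{c\in\mathcal C}R_I(c)+\epsilon$;
- no agent can reduce her expected risk by more than $\epsilon$ by lying while the others are truthful.

Let $m(L,\epsilon)$ be the least $m$ for which such a learner exists.

A family of functions has *capacity* $D\ge1$ if it has at most $(m+1)^D$ restrictions to any $m$ points, for all $m\ge1$. We use three facts. By Sauer's lemma, $\mathcal C$ has capacity $d$. Applying one of $N$ fixed functions to $s$ members of a family of capacity $D$ gives capacity $sD+\log_2N$. Taking all thresholdings adds at most $1$.

A mechanism has capacity $D$ if its outputs, over all datasets, lie in one family of capacity $D$. The following lemma is standard (compare [6, 16]), and is proved in the appendix.

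**LEMMA 2.** *If some $\epsilon$-SP $(L,\epsilon)$-approximation has capacity $D$, then $m(L,3\epsilon)=O(D\epsilon^{-2}\log(D/\epsilon))$.*

## 3. RESULTS

### 3.1 The Cost of Beating Random Dictators

In this section all constants in $O(\cdot)$ are absolute.

**THEOREM 3.** *Let $Z\subseteq\mathcal X$ have $M$ points. Suppose that two concepts disagree on all of $Z$, and that some $r\ge1$ concepts place the points of $Z$ in distinct cells. Then every $(L,\epsilon)$-learner with $1\le L\le3$ satisfies*

$$\frac mM\ \ge\ \frac1n\Big(1-\frac{L-1}{\alpha_w}\Big)-O\Big(r(n\epsilon)^{1/8}+\frac{\sqrt{n\epsilon}}{1-\max_iw_i}\Big).$$

*This holds even if every $\mathcal D_i$ is known to be uniform on $Z$, and the learner chooses its $m$ queries to each agent adaptively.*

The proof has five steps:

1. View the learner as a rule that aggregates linear preferences.
2. Show that when an agent switches between two concepts, the effect on another agent depends only on the latter's labels where these concepts differ.
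3. Show that this remains true when a third group of agents is held fixed.
4. Replace one agent's constant labeling by random noise, in $r$ stages. Noise cannot be learned, so on constant labelings the learner acts like a random dictator.
5. Bound the probability of each dictator.

*Proof of Theorem 3.* Let $B=[-1,1]^Z$, $\langle u,v\rangle=\frac1M\sum_xu(x)v(x)$ and $\|u\|_1=\frac1M\sum_x|u(x)|$. A *rule* maps profiles of types in $B$ to outcomes in $B$. It is *$\delta$-truthful* if always

$$\langle g_i,f(g_i,g_{-i})\rangle\ge\langle g_i,f(g_i',g_{-i})\rangle-\delta .$$

Fixing some reports preserves this property. Merging up to $k$ agents into one, who reports for all of them, gives a $k\delta$-truthful rule: change their reports to the true type one at a time.

For a two-agent rule $f$, define

$$W_a(g)=\sup_{g'\in B}\langle g,f(g',a)\rangle\qquad(g\in\mathbb R^Z,\ a\in B).$$

This is the best utility available to the first agent when the second reports $a$. It is positively homogeneous in $g$, and $1$-Lipschitz in the maximum norm.

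**LEMMA 4 (SHIFT).** *Let $f$ be $\delta$-truthful, $0<\delta\le1$, and let $K=\lceil\delta^{-1/2}\rceil$. If $a,g,u,g+u\in B$, then*

$$\Big|W_a(g+u)-W_a(g)-\frac1K\sum_{k=0}^{K-1}\big\langle u,f(g+\tfrac kKu,a)\big\rangle\Big|\le4\sqrt\delta.\tag{1}$$

*For all $g,a,a'\in B$,*

$$(W_a-W_{a'})(g)\le(W_a-W_{a'})(g+a)+18\sqrt\delta.\tag{2}$$

*Proof.* Let $g^k=g+\frac kKu$ and $f^k=f(g^k,a)$. We have $\langle g^k,f^k\rangle\ge W_a(g^k)-\delta$, and $\langle g^j,f^k\rangle\le W_a(g^j)$ for all $j$. Hence

$$\tfrac1K\langle u,f^k\rangle-\delta\ \le\ W_a(g^{k+1})-W_a(g^k)\ \le\ \tfrac1K\langle u,f^{k+1}\rangle+\delta .$$

Summing gives (1), with error at most $K\delta+\frac2K\le4\sqrt\delta$.

For (2), apply (1) to both $W_a$ and $W_{a'}$, starting at $g/2$ with $u=a/2$. Truthfulness of the *second* agent gives $\langle a,f(v,a)-f(v,a')\rangle\ge-\delta$ for every $v\in B$. So $W_a-W_{a'}$ decreases by at most $9\sqrt\delta$ from $g/2$ to $(g+a)/2$. Now multiply by $2$. □

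For $c\in\{-1,1\}^Z$ and $0\le\eta\le1$, let $Q_\eta(c)=\{b\in B: b(x)c(x)\ge\eta\text{ for all }x\}$, and let $Q(c)=Q_0(c)$.

**DEFINITION 1.** *A sign vector $c$ is a $\kappa$-corner of a two-agent rule $f$ if $\langle b,f(c,c)\rangle\ge\langle b,f(g,a)\rangle-\kappa$ for all $b\in Q(c)$ and $g,a\in B$.*

If $\|f(c,c)-c\|_1\le\kappa$, then $c$ is a $\kappa$-corner, since $c$ is a best point of $B$ for every type in $Q(c)$.

**LEMMA 5 (LOCALITY).** *Let $c$ be a $\kappa$-corner of a $\delta$-truthful rule, where $\sqrt\delta\le\kappa\le1$. Let $g\in B$.*

*(a) If $a\in Q_\eta(c)$ and $\eta>0$, then $|W_a(g)-W_c(g)|=O(\kappa/\eta)$.*

*(b) If $b\in Q(c)$ and $a'\in B$, then $(W_c-W_{a'})(g)\le(W_c-W_{a'})(g+b)+O(\sqrt\kappa)$.*

*(c) If $c'$ is also a $\kappa$-corner and $E=\{x:c(x)\ne c'(x)\}$, then*

$$\big|(W_c-W_{c'})(g)-(W_c-W_{c'})(g\mathbf 1_E)\big|=O(\sqrt\kappa).$$

*Proof.* (a) For every $v\in Q(c)$ we have $W_a(v)\le\langle v,f(c,c)\rangle+\kappa\le W_c(v)+\kappa$. Since $(\eta g+a)/2\in Q(c)$, applying (2) at $\eta g$ gives

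$$\eta\,(W_a-W_c)(g)\le2\kappa+18\sqrt\delta\le20\kappa .$$

For the other direction, let $v=(g+c)/2\in Q(c)$ and $u=f(c,c)-f(c,a)$. By (2) and the corner property,

$$(W_c-W_a)(g)\le2(W_c-W_a)(v)+18\sqrt\delta\le2\langle v,u\rangle+20\kappa .$$

Truthfulness of the second agent gives $\langle a,u\rangle\le\delta$. Since $a-\eta v\in Q(c)$, we also have $\langle a-\eta v,u\rangle\ge-\kappa$. Therefore $\langle v,u\rangle\le(\delta+\kappa)/\eta$.

(b) Let $\eta=\sqrt\kappa$ and $a=(1-\eta)b+\eta c\in Q_\eta(c)$, and apply (2). By (a) and homogeneity, replacing $W_a$ by $W_c$ costs $O(\kappa/\eta)$. Replacing $g+a$ by $g+b$ costs at most $2\eta$.

(c) Write $g\mathbf 1_{Z\setminus E}=b_1-b_2$, where $b_1,b_2\in Q(c)$ vanish on $E$. Both vectors also lie in $Q(c')$. By (b), applied to $c$ and to $c'$, adding either of them to a point of $B$ changes $W_c-W_{c'}$ by $O(\sqrt\kappa)$ in absolute value. Finally, $g+b_2=g\mathbf 1_E+b_1$. □

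**LEMMA 6 (FREEZING).** *Let $F$ be a $\delta$-truthful three-agent rule, $0<\delta\le\frac12$. Let $c,c_0$ be sign vectors with $\|F(c,c,c)-c\|_1\le\delta$ and $\|F(c_0,c_0,c_0)-c_0\|_1\le\delta$. Then $c$ is an $O(\delta^{1/4})$-corner of $F(\cdot,\cdot,c_0)$.*

*Proof.* The rule $f(g,a)=F(g,g,a)$ is $2\delta$-truthful, and $c,c_0$ are $\kappa$-corners of it for $\kappa=\sqrt{2\delta}$. In this proof $W$ and $K$ refer to $f$. By symmetry, Lemmas 4 and 5 also apply to the second agent's value $V_g(a)=\sup_{a'}\langle a,f(g,a')\rangle$.

Fix $b\in Q(c)$, and let $b'=c-b\in Q(c)$. For $0\le k,l<K$ put

$$a_{kl}=\frac{c_0}2+\frac{kb+lb'}{4K}.$$

Since $|b|+|b'|=1$ pointwise, $a_{kl}\in Q_{1/4}(c_0)$. By Lemma 5(a),

$$|W_{a_{kl}}(g)-W_{c_0}(g)|=O(\kappa)\qquad(g\in B).\tag{3}$$

By Lemma 5(b), $V_c-V_b$ decreases by at most $O(\sqrt\kappa)$ from $a_{0l}$ to $a_{0l}+b/4$. Expand both increments by (1) and average over $l$. This gives

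$$\operatorname{avg}_{k,l}\langle b,f(c,a_{kl})\rangle\ \ge\ \operatorname{avg}_{k,l}\langle b,f(b,a_{kl})\rangle-O(\sqrt\kappa)\ \ge\ W_{c_0}(b)-O(\sqrt\kappa),$$

where the last step uses truthfulness and (3). Exchanging $k$ and $l$ gives the same bound for $b'$. Add the two bounds, and use $b+b'=c$ and (3):

$$W_{c_0}(b)+W_{c_0}(b')\le W_{c_0}(c)+O(\sqrt\kappa).$$

Consequently

$$\langle b,f(c,c_0)\rangle=\langle c-b',f(c,c_0)\rangle\ge W_{c_0}(c)-2\delta-W_{c_0}(b')\ge W_{c_0}(b)-O(\sqrt\kappa).$$

On the other hand, for all $g,a\in B$, two applications of truthfulness give $\langle b,F(g,a,c_0)\rangle\le\langle b,F(b,b,c_0)\rangle+2\delta\le W_{c_0}(b)+2\delta$. □

We now return to the learner. Let all $\mathcal D_i$ be uniform on $Z$, and let $f(g_1,\dots,g_n)$ be its mean output on $Z$. An agent can imitate any type, so $f$ is $2\epsilon$-truthful. If all agents have the same concept $c$ as their type, the optimal risk is zero, so $\|f(c,\dots,c)-c\|_1\le2\epsilon$.

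Put $\delta=2n\epsilon$. We may assume that $\delta$ is below a small absolute constant, as otherwise the theorem is trivial. After renaming the labels at each point, the two concepts that disagree on $Z$ are the constants $\mathbf 1$ and $-\mathbf 1$. For $A\subseteq I$, let $q(A)$ be the expected fraction of $Z$ classified as positive when the agents in $A$ have type $\mathbf 1$ and the others have type $-\mathbf 1$.

**LEMMA 7 (ADDITIVITY).** *For $i\notin A$,*

$$\big|q(A\cup\{i\})-q(A)-q(\{i\})+q(\emptyset)\big|\le\frac mM+O(r\delta^{1/8}).$$

*Proof.* Merge the agents into three groups: $\{i\}$, $A$, and the rest. (The report of an empty group is ignored.) Fix the third report at $-\mathbf 1$, and let $W$ refer to the resulting two-agent rule. By Lemma 6, every concept is an $O(\delta^{1/4})$-corner of this rule. Let $\Psi=W_{\mathbf 1}-W_{-\mathbf 1}$.

Let $\chi_1,\dots,\chi_r$ be the concepts that separate $Z$. Let $P_j$ be the law of a type that assigns an independent uniform sign to each cell of $\chi_1,\dots,\chi_j$. With $E=\{\chi_j=-1\}$, Lemma 5(c) gives

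$$\Psi(g)=(W_{\mathbf 1}-W_{\chi_j})(g\mathbf 1_E)+(W_{\chi_j}-W_{-\mathbf 1})(g\mathbf 1_{Z\setminus E})\pm O(\delta^{1/8}).$$

The partitions defining $P_{j-1}$ and $P_j$ induce the same partition of $E$. Hence $g\mathbf 1_E$ has the same law under both, and likewise $g\mathbf 1_{Z\setminus E}$. Summing over $j$,

$$|\mathbb E_{P_0}\Psi-\mathbb E_{P_r}\Psi|=O(r\delta^{1/8}).$$

Under $P_0$ the type is $\mathbf 1$ or $-\mathbf 1$ with equal probability. By truthfulness,

$$\mathbb E_{P_0}\Psi=q(A\cup\{i\})-q(A)-q(\{i\})+q(\emptyset)\pm O(\delta).$$

Under $P_r$ the type $g$ is uniform on $\{-1,1\}^Z$. Given everything the learner has seen, $g$ is still uniform on the points that agent $i$ was not asked about. So the expected correlation of $g$ with the truthful output is at most $m/M$. For $a=\pm\mathbf 1$, truthfulness then gives $\mathbb E_{P_r}W_a\le m/M+\delta$. Also $\mathbb E_{P_r}W_a\ge0$, by considering any fixed report. Hence $|\mathbb E_{P_r}\Psi|\le m/M+\delta$. □

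The last step uses nearly indifferent agents, as in [15, 14]. Write $w_A=\sum_{i\in A}w_i$.

**LEMMA 8.** *For every $A\subseteq I$, $\ (1-w_A)\,q(A)\le\frac{L-1}2w_A+O(\sqrt\delta)$.*

*Proof.* Give the agents in $A$ the type $\eta\mathbf 1$, where $\eta=\sqrt\delta$, and give the others $-\mathbf 1$. Let $q'$ be the expected positive fraction. Truthfulness of the merged agent $A$ gives $q'\ge q(A)-\eta$. The concept $-\mathbf 1$ has risk $w_A(1+\eta)/2$, and the learner's risk exceeds this by $q'(1-w_A-\eta w_A)$. Therefore $q'(1-w_A-\eta w_A)\le(L-1)w_A(1+\eta)/2+\epsilon$. □

Finally, $q(I)-q(\emptyset)\ge1-2\epsilon$. Adding the agents one at a time in Lemma 7, and then applying Lemma 8 to each singleton,

$$1-2\epsilon\ \le\ \frac{L-1}{\alpha_w}+\frac{nm}M+O\Big(nr\delta^{1/8}+\frac{n\sqrt\delta}{1-\max_iw_i}\Big).$$

Dividing by $n$ completes the proof. ■

**COROLLARY 9.** *For every $w$ and $1\le L<1+\alpha_w$ there is $\beta>0$ such that, for every class and every integer $2\le r\le\beta\epsilon^{-1/8}$,*

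$$m(L,\epsilon)\ge\beta\,\frac{\pi^*(r)-2}r .$$

*Proof.* Take $r$ concepts with $\pi^*(r)$ cells. They all agree on at most two cells. So the first concept disagrees with one of the others on at least $(\pi^*(r)-2)/r$ cells. Let $Z$ contain one point from each of these cells. For small $\beta$, the error term in Theorem 3 is at most half of the main term. ■

For halfspaces in $\mathbb R^k$ and $\epsilon=(\beta/k)^8$, this gives $m\ge\beta(2^k-2)/k$. Thus no sample size polynomial in $d$ and $1/\epsilon$ suffices. In contrast, if the agents have a common distribution and label a common sample, CRD achieves $1+\alpha_w$ with $\tilde O(d/\epsilon^2)$ examples, by the proof of Lemma 2. The threshold is therefore exact for every $w$.

Lemma 8 also yields the following version of the two-function bound of [15].

**PROPOSITION 10.** *If $m(L,\epsilon)$ is finite for all $\epsilon$, then $L\ge1/(w_A^2+(1-w_A)^2)$ for every nonempty $A\subsetneq I$. For uniform weights, $L\ge2$ if $n$ is even, and $L\ge2-\frac2{n^2+1}$ if $n$ is odd.*

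*Proof.* We may assume $1\le L\le3$. Let $Z$ be one point on which two concepts differ. Apply Lemma 8 to $A$, and then to $I\setminus A$ with the labels exchanged. Adding the bounds on $q(A)$ and $1-q(A)$, and letting $\epsilon\to0$, gives $1\le\frac{L-1}2\big(\frac{w_A}{1-w_A}+\frac{1-w_A}{w_A}\big)$. ■

### 3.2 Local Dictators without Shared Inputs

We now reach $3-\frac2n$ for arbitrary inputs. The idea is to run CRD at each point, with weights that reflect whose data lie there. Exact local weights would not generalize. However, it suffices that they pass one family of tests, and this can be arranged without looking at the labels.

From now on, $\mathbb E$ refers to drawing an agent $J\sim w$ and then a uniform example $(x,y)$ from $S_J$. A *gate* is a function $p:\mathcal X\to\Delta(I)$. A *test* is a function $\tau:\Delta(I)\times\{-1,1\}^s\to[-1,1]^n$. Given a gate and a tuple $z$ of $s$ classifiers, we abbreviate $p_j(x)$ to $p_j$ and $\tau_j(p(x),z(x))$ to $\tau_j$. The next lemma is the multicalibration argument [11, 7], and is proved in the appendix.

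**LEMMA 11 (GATES).** *Fix a test $\tau$, a class $\mathcal H$ of classifiers, and $0<\gamma<1$. Let $T=\lceil2\gamma^{-2}\ln n\rceil$. From the unlabeled points one can construct a gate with positive entries such that*

$$\mathbb E[\tau_J]\le\mathbb E\Big[\sum_jp_j\tau_j\Big]+\gamma\qquad\text{for all }z\in\mathcal H^s .$$

*It has the form $p(x)=G_t(z^1(x),\dots,z^t(x))$, where $t\le T$, $z^1,\dots,z^t\in\mathcal H^s$, and $G_t$ depends only on $\tau,\gamma,t$.*

Let $\gamma=\epsilon/4$ and $\Lambda=\{(1+\gamma)^{-\ell}:0\le\ell\le N\}$, where $N$ is the least integer with $(1+\gamma)^{-N}\le\gamma/n$. For a positive $p\in\Delta(I)$, let $\lambda_i$ be the smallest element of $\Lambda$ that is at least $p_i$. Put $k_i=(1-\lambda_i)/\lambda_i$ and $\rho_i=\rho_i(p)$. By Theorem 1,

$$k_i\rho_i\le\frac{\alpha_p}2\le1-\frac1n,\qquad \rho_i\le\min\Big\{1,\frac{p_i}{1-p_i}\Big\}\le2p_i.\tag{4}$$

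Our test takes a pair of concepts $c_{i,\lambda},c'_{i,\lambda}$ for each $i\in I$ and $\lambda\in\Lambda$. It is

$$\tau_j=\sum_{i\ne j}u_i-k_ju_j,\qquad\text{where }u_i=\rho_i\,[\![c_{i,\lambda_i}(x)\ne c'_{i,\lambda_i}(x)]\!].$$

By (4), $|\tau_j|\le1$. The *local convex-weight dictator* (LCD) mechanism works as follows.

- Construct a gate for this test by Lemma 11, with $\mathcal H=\mathcal C$. This makes $\rho_i$ and $\lambda_i$ functions of $x$.
- For each $i$ and $\lambda$, let $c_{i,\lambda}$ minimize $\mathbb E_{S_i}\big[\rho_i(x)[\![\lambda_i(x)=\lambda]\!][\![c(x)\ne y]\!]\big]$ over $c\in\mathcal C$.
- Output $h(x)=\sum_i\rho_i(x)\,c_{i,\lambda_i(x)}(x)$.

**THEOREM 12.** *For arbitrary inputs and weights, LCD is an SP $(3-\frac2n,\epsilon)$-approximation of capacity $\tilde O(nd/\epsilon^3)$. Hence $m(3-\frac2n,\epsilon)=\tilde O(nd/\epsilon^5)$.*

*Proof.* Agent $i$'s labels affect only the concepts $c_{i,\lambda}$. Her risk is the sum of the objectives that these concepts minimize, plus terms that she cannot affect. So LCD is SP.

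For every tuple,

$$\sum_jp_j\tau_j=\sum_iu_i(1-p_i-k_ip_i)=\sum_iu_i\Big(1-\frac{p_i}{\lambda_i}\Big).$$

If $\lambda_i>\min\Lambda$, the $i$th term is at most $\gamma\rho_i$. Otherwise it is at most $2\gamma/n$, by (4). The sum is thus at most $3\gamma$, and Lemma 11 gives $\mathbb E[\tau_J]\le\epsilon$.

Fix $c\in\mathcal C$ and let $e=[\![c(x)\ne y]\!]$. Use the tuple consisting of the chosen concepts $c_{i,\lambda}$, with $c'_{i,\lambda}=c$. Since $c_{i,\lambda}$ does at least as well as $c$ on its own objective,

$$\mathbb E\big[[\![J=i]\!][\![\lambda_i=\lambda]\!]\,u_i(1-2e)\big]\le0 .$$

Multiplying by $1/\lambda$ and summing gives $\mathbb E[(1+k_J)u_J(1-2e)]\le0$. Therefore

$$\begin{aligned}
R_I(h)-R_I(c)&=\mathbb E\Big[\sum_iu_i(1-2e)\Big]\\
&\le\mathbb E\Big[\sum_{i\ne J}u_i-k_Ju_J(1-2e)\Big]\\
&=\mathbb E[\tau_J]+2\,\mathbb E[k_Ju_Je]\\
&\le\epsilon+\Big(2-\frac2n\Big)R_I(c).&&\text{(from (4))}
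\end{aligned}$$

Finally, $h$ is one of $T+1$ fixed functions of $O(TnN)=\tilde O(n/\epsilon^3)$ concepts. This bounds the capacity, and Lemma 2 bounds the sample size. ■

### 3.3 Local Voting

To go below $3-\frac2n$, we let the agents vote at each point. We apply the square weights of [14] to coalitions rather than to individuals. Let

$$\sigma(t)=\frac{t^2}{t^2+(1-t)^2}.$$

This function is increasing on $[0,1]$, and satisfies $\sigma(1-t)=1-\sigma(t)$ and $(1-t)\sigma(t)\le t/2$.

Given a gate, the *vote* of classifiers $b_1,\dots,b_n$ is

$$h(x)=2\sigma\Big(\sum_{i:\,b_i(x)=1}p_i(x)\Big)-1 .$$

- *Local voting* over a class $\mathcal H$, with a gate $p$, chooses $b_i\in\mathcal H$ to minimize $R_i$, and outputs their vote. Both $\mathcal H$ and $p$ must be independent of the labels.

For any tuple $(b_1,\dots,b_n,c)\in\mathcal H^{n+1}$, let $A=\{i:b_i(x)\ne c(x)\}$ and $p_A=\sum_{i\in A}p_i$. The *voting test* is $\tau_j=\sigma(p_A)$ for $j\notin A$, and $\tau_j=-\frac12$ for $j\in A$. It satisfies

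$$\sum_jp_j\tau_j=(1-p_A)\sigma(p_A)-\frac{p_A}2\le0.\tag{5}$$

The *patches* of the tuple are the $2n$ functions

$$b_i+\sigma(p_A)(c-b_i)\qquad\text{and}\qquad b_i+h^{i}-h\qquad(i\in I),$$

where $h$ is the vote of $b_1,\dots,b_n$, and $h^i$ is the vote with $c$ in place of $b_i$. Each patch lies pointwise between $b_i$ and $c$; for the second kind this is because $\sigma$ is increasing. Let $\Gamma_i$ be $\min_{\mathcal H}R_i$ minus the least value of $R_i$ on a patch of any tuple.

**LEMMA 13 (VOTING).** *Suppose that $\mathbb E[\tau_J]\le\gamma$ for all tuples. Under local voting, agent $i$ gains at most $\Gamma_i$ by lying, and*

$$R_I(h)\le2\min_{\mathcal H}R_I+\gamma+\sum_iw_i\Gamma_i .$$

*Proof.* A lie replaces $b_i$ by some $c\in\mathcal H$. Since risk is affine, the gain is

$$R_i(h)-R_i(h^i)=R_i(b_i)-R_i(b_i+h^i-h)\le\Gamma_i .$$

Now fix any $c\in\mathcal H$, and let $e=[\![c(x)\ne y]\!]$. Comparing each $b_i$ with $c$ gives $\mathbb E\big[[\![J\in A]\!](1-2e)\big]\le0$, so $\Pr[J\in A]\le2R_I(c)$. Comparing each $b_i$ with its patch of the first kind gives $\mathbb E\big[[\![J\in A]\!]\sigma(p_A)(1-2e)\big]\le\sum_iw_i\Gamma_i$. Thus

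$$\begin{aligned}
R_I(h)-R_I(c)&=\mathbb E[\sigma(p_A)(1-2e)]\\
&\le\sum_iw_i\Gamma_i+\mathbb E\big[[\![J\notin A]\!]\sigma(p_A)\big]\\
&=\sum_iw_i\Gamma_i+\mathbb E[\tau_J]+\tfrac12\Pr[J\in A]\\
&\le\sum_iw_i\Gamma_i+\gamma+R_I(c).\qquad\square
\end{aligned}$$

We give two ways to make $\Gamma_i$ small. The first solves a separate two-function problem [15] in each cell of a partition. The partition comes from the next lemma, which is proved in the appendix.

**LEMMA 14 (CELLS).** *Suppose that $\log_2\pi^*(r+1)\le\epsilon(r+1)$. From the unlabeled points one can construct a lottery over $r$-tuples of concepts with the following property. If $\mathcal H$ is the set of classifiers constant on the cells of the tuple, then for every $c\in\mathcal C$ the expectation of $\min_{b\in\mathcal H}\Pr[b(x)\ne c(x)]$ is at most $\epsilon/2$.*

- The *cell voting* (CV) mechanism draws such a tuple. It runs local voting over $\mathcal H$, with $p_i(x)=\Pr[J=i\mid\text{the cell of }x]$. On cells without data, $p$ is uniform.

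**THEOREM 15.** *For arbitrary inputs and weights, and $r$ as in Lemma 14, CV is an SP $(2,\epsilon)$-approximation of capacity $dr+\pi^*(r)$. Hence $m(2,3\epsilon)=\tilde O\big((dr+\pi^*(r))/\epsilon^2\big)$.*

*Proof.* The test is constant on cells, so $\mathbb E[\tau_J]=\mathbb E[\sum_jp_j\tau_j]\le0$ by (5). Patches are also constant on cells, and so are mixtures of members of $\mathcal H$. Thus $\Gamma_i=0$. Lemmas 13 and 14 give strategyproofness and the approximation guarantee. On any $m$ points the tuple has at most $(m+1)^{dr}$ restrictions, and each allows at most $2^{\pi^*(r)}$ outputs. ■

For a fixed class we may take $r=O(\epsilon^{-1}\log\frac1\epsilon)$. Combining this with Corollary 9, for fixed $\mathcal C$, $w$ and $2\le L<1+\alpha_w$, and as $\epsilon\to0$,

$$\epsilon^{O(1)}\,\pi^*\big(\Omega(\epsilon^{-1/8})\big)\ \le\ m(L,\epsilon)\ \le\ \epsilon^{-O(1)}\,\pi^*\big(\tilde O(\epsilon^{-1})\big).$$

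For halfspaces in $\mathbb R^k$, the two results give $\Omega(\epsilon^{-(k-1)/8})$ and $\tilde O(\epsilon^{-(k+2)})$.

Our second method removes the exponential dependence on the dimension, and pays in $\epsilon$ instead. Let $\gamma=\epsilon/2$, and let $T$ and $G_t$ be given by Lemma 11 for the voting test. Set $\mathcal H_0=\mathcal C$. Let $\mathcal H_{j+1}$ consist of all thresholdings of patches of tuples in $\mathcal H_j^{n+1}$, under all gates $G_t(z^1,\dots,z^t)$ with $t\le T$ and $z^1,\dots,z^t\in\mathcal H_j^{n+1}$. These classes do not depend on the data. They are nested, as we see by taking $c=b_i$.

- The *random-level voting* (RLV) mechanism receives the labels, and draws $j$ uniformly from $\{0,\dots,\ell-1\}$, where $\ell=\lceil2/\epsilon\rceil$. It runs local voting over $\mathcal H_j$, with the gate of Lemma 11.

**THEOREM 16.** *For arbitrary inputs and weights, RLV is an $\epsilon$-SP $(2,\epsilon)$-approximation of capacity $d\,(n/\epsilon)^{O(1/\epsilon)}$. Hence $m(2,\epsilon)\le\tilde O(d)\cdot(n/\epsilon)^{O(1/\epsilon)}$.*

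*Proof.* By Lemma 11 and (5), $\mathbb E[\tau_J]\le\epsilon/2$. At level $j$ every patch is a mixture of members of $\mathcal H_{j+1}$, so

$$\Gamma_i\le\min_{\mathcal H_j}R_i-\min_{\mathcal H_{j+1}}R_i .$$

These differences telescope, and their average over $j$ is at most $1/\ell\le\epsilon/2$. Since $\mathcal C\subseteq\mathcal H_j$, Lemma 13 gives both guarantees.

A patch or a vote at level $j$ is one of $O(nT)$ fixed functions of $O(nT)$ members of $\mathcal H_j$. So each level multiplies the capacity by at most $O(nT)=(n/\epsilon)^{O(1)}$. Lemma 2 bounds the sample size. ■

## 4. DISCUSSION

On the positive side, shared inputs are not needed for truthful learning. Every class of finite VC dimension can be learned with a constant ratio and polynomially many examples, by a mechanism that is exactly SP on the sample. The impossibility results for non-shared inputs are therefore consequences of properness, and not of generalization.

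On the negative side, the ratio of CRD is a barrier for all sample-efficient learners. Lemma 7 explains why. A truthful learner that lets coalitions have more power than the sum of their members must, in effect, hold a separate vote in each cell cut out by the concepts. It must then collect data from a constant fraction of these cells.

*Future research.* The exponents in our sample bounds are not tight. In the middle regime, the worst-case exponent lies between $\epsilon^{-1/8}$ and $\tilde O(\epsilon^{-1})$, and we have not optimized the factor $\epsilon^{-5}$ in Theorem 12. Our lower bound needs $\epsilon$ to be polynomially small in $1/n$, and a small gap remains below ratio $2$ for odd $n$. We have not addressed running time. Finally, our gates rely on the unlabeled points being public, as in earlier work, and it would be interesting to let agents withhold points.

## 5. REFERENCES

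[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[2] E. Balkanski and C. Zhu. Strategyproof learning with advice. arXiv:2411.07354, 2024.

[3] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. In *Proc. of ITCS*, 2024.

[4] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Proc. of COLT*, 2019.

[5] S. Chen and P. Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

[6] O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76:759–777, 2010.

[7] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *Proc. of STOC*, 2021.

[8] C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994, 2025.

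[9] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.

[10] P. Gopalan, O. Reingold, V. Sharan, and U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.

[11] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. of ICML*, 2018.

[12] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[13] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In *Proc. of NIPS*, 2008.

[14] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *Proc. of AAMAS*, pages 319–326, 2011.

[15] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification under constant hypotheses: A tale of two functions. In *Proc. of AAAI*, pages 126–131, 2008.

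[16] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification with shared inputs. In *Proc. of IJCAI*, pages 220–225, 2009.

[17] R. Meir, A. D. Procaccia, and J. S. Rosenschein. On the limits of dictatorial classification. In *Proc. of AAMAS*, pages 609–616, 2010.

[18] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. of SODA*, 2012.

## APPENDIX

*Proof of Lemma 2.* Run the mechanism on the sample, and write $\hat R_i$ for empirical risk. By symmetrization and the standard bound for finite classes, the expected supremum of $|\hat R_i-R_i|$ over the output family is $O(\sqrt{D\log(m+1)/m})$. For the stated $m$ this is at most $\epsilon$.

Let $h$ be the truthful output, and $h'$ the output after any lie by agent $i$. Both lie in the family, so

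$$\mathbb ER_i(h)\le\mathbb E\hat R_i(h)+\epsilon\le\mathbb E\hat R_i(h')+2\epsilon\le\mathbb ER_i(h')+3\epsilon .$$

Similarly, for each $c\in\mathcal C$, $\ \mathbb ER_I(h)\le L\,\mathbb E\hat R_I(c)+2\epsilon=L\,R_I(c)+2\epsilon$. □

*Proof of Lemma 11.* Start with the uniform gate. While some tuple $z$ violates the inequality, replace $p_j$, at every $x\in\mathcal X$, by

$$\frac{p_j\exp(\gamma\tau_j)}{\sum_kp_k\exp(\gamma\tau_k)}.$$

The potential $\mathbb E[-\ln p_J]$ starts at $\ln n$ and is nonnegative. By Hoeffding's lemma, $\ln\sum_kp_k\exp(\gamma\tau_k)\le\gamma\sum_kp_k\tau_k+\gamma^2/2$. Each update therefore lowers the potential by more than $\gamma^2/2$, and there are at most $T$ updates.

No labels are used. The new value of the gate at $x$ is a fixed function of its old value and of $z(x)$, which gives the stated form. □

*Proof of Lemma 14.* We use an entropy argument familiar from correlation rounding [19]. Choose one concept for each labeling that $\mathcal C$ induces on the data points, and let $\mathcal C'$ be this finite set.

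Fix $\nu\in\Delta(\mathcal C')$ and draw $c_1,\dots,c_{r+1}$ independently from $\nu$. For fixed concepts and a random data point $x$, consider the entropy, in bits, of $c_{j+1}(x)$ given $c_1(x),\dots,c_j(x)$. Let $\eta_j$ be its expectation over the concepts. By the chain rule,

$$\eta_0+\dots+\eta_r\le\log_2\pi^*(r+1)\le\epsilon(r+1).$$

The concepts are exchangeable and conditioning reduces entropy, so $\eta_j$ is nonincreasing. Hence $\eta_r\le\epsilon$.

A bit that equals $1$ with probability $t$ has entropy at least $2\min\{t,1-t\}$. So predicting $c_{r+1}$ by its majority value in each cell of $c_1,\dots,c_r$ has expected error at most $\epsilon/2$. Since this holds for every $\nu$, the minimax theorem supplies one lottery over $r$-tuples that works for all $c\in\mathcal C'$, and hence for all $c\in\mathcal C$. □
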